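\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\opRe}{\operatorname{Re}}
\newcommand{\opIm}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\adj}{\operatorname{adj}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Output tracking: a sharp criterion for irrational MIMO transfer functions and an application to cross-diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the outputs generated by $L^2$ inputs for a linear time-invariant system whose $q\times p$ transfer matrix $\bH$ is bounded and holomorphic on the right half-plane and has generic rank $q$. When $\bH$ is scalar, continuous and zero-free up to the imaginary axis, Davron characterized these outputs by a weighted Fourier integral and a delay. We formulate the matrix version of these conditions, with no assumption on zeros or boundary regularity. We prove that it characterizes the outputs if and only if $\det(\bH\bH^*)$ is comparable, on the half-plane, to the squared modulus of a holomorphic function. A related criterion settles finite horizons longer than the delay. Both criteria can fail for parabolic systems. For the one-dimensional parabolic system $z_t=Dz_{xx}$, with $D$ constant and diagonalizable, all components controlled at one end and fluxes measured at the other, we describe the outputs whether or not the criteria hold. The description is by analytic continuation of a Borel-type transform to the complement of a union of sectors.
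\end{abstract}

\section{Introduction}
This paper deals with linear time-invariant systems having $p$ inputs and $q$ outputs, given in the Laplace variable by
\begin{equation}\label{eq:io}
\hat y(s)=\bH(s)\hat u(s),\qquad \bH(s)\in\mathcal M_{q,p}(\C).
\end{equation}
The matrix $\bH$ need not be rational. The \textit{tracking problem} asks which signals $y$ are produced by square integrable inputs $u$. Davron \cite[Theorem 7]{davron} solved it for single-input single-output (SISO) systems whose transfer function is bounded, continuous and zero-free on the closed right half-plane. In that case $y\in L^2(0,\infty)$ is an output exactly when
\begin{equation}\label{eq:davron}
\int_\R\left|\frac{\hat y(i\tau)}{\bH(i\tau)}\right|^2d\tau<\infty,\qquad \inf\supp y\ge-\liminf_{\sigma\to\infty}\frac{\log|\bH(\sigma)|}{\sigma}.
\end{equation}
We first determine all the multi-input multi-output (MIMO) systems with bounded transfer matrix to which this description extends. Zeros and boundary singularities are harmless, but having more inputs than outputs can be an obstruction. We then solve the tracking problem for a class of systems in which the obstruction occurs. This class contains the cross-diffusion system
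\begin{equation}\label{eq:pde}
\left\lbrace\begin{array}{rcll}
z_t(t,x)&=&Dz_{xx}(t,x),& t>0,\quad 0<x<L,\\
z(t,0)&=&u(t),& t>0,\\
z(t,L)&=&0,& t>0,\\
z(0,x)&=&0,& 0<x<L,\\
y(t)&=&Cz_x(t,L),& t>0,
\end{array}\right.
\end{equation}
where $D\in\mathcal M_p(\C)$ is diagonalizable, its eigenvalues have positive real part, and $C\in\mathcal M_{q,p}(\C)$ is arbitrary.

\subsection{MIMO systems}
\subsubsection{Problem statement}
Put $\C_\beta=\{\opRe s>\beta\}$. We write $\cH^2$, $\cH^\infty$ for the Hardy spaces of $\C_0$, and $\cH^2_q$, $\cH^\infty_{q,p}$ for their vector and matrix versions. Our standing assumption is
\begin{equation}\label{eq:standing}
\bH\in\cH^\infty_{q,p},\qquad \operatorname{rank}\bH(s)=q\ \text{ for some } s\in\C_0.
\end{equation}
Let $\cY(0,\infty)$ be the set of outputs of \eqref{eq:io} for $u\in L^2(0,\infty;\C^p)$, and let $\cY(0,T)$ be the set of their restrictions to $(0,T)$.

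\begin{Remark}\label{rem:reduction}
\begin{itemize}
\item If $\bH$ has generic rank $0<r<q$, choose $r$ rows forming a matrix $\bH'$ of generic rank $r$. The other rows are $R\bH'$ with $R$ meromorphic. Then $(y',y'')\in\cY(0,\infty)$ if and only if $y'$ is an output of $\bH'$ and $\hat y''=R\hat y'$.
\item If $\bH$ is only bounded on some $\C_\beta$, multiplying $u$ and $y$ by $e^{-\beta t}$ replaces $\bH$ by $\bH(\beta+\cdot)$. On a finite horizon this does not change the set of inputs.
\end{itemize}
\end{Remark}

We need some notation to state the matrix version of \eqref{eq:davron}. The letters $J$ and $I$ stand for subsets of $\{1,\dots,p\}$ with $q$ and $q-1$ elements respectively, and $\bH_J$, $\bH_I$ are the matrices formed by the corresponding columns. The maximal minors $\Delta_J=\det\bH_J$ satisfy $\det(\bH\bH^*)=\sum_J|\Delta_J|^2$. Let $\theta$ be their greatest common inner divisor. Let $m\in\cH^\infty$ be the function, unique up to a unimodular constant, with inner factor $\theta$ and with
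\[
|m(i\tau)|^2=\det(\bH\bH^*)(i\tau)\quad\text{for a.e. }\tau\in\R.
\]
The quotients $\Delta_J/m$ belong to $\cH^\infty$. We set
\[
\rho(s):=\Big(\sum_J\Big|\frac{\Delta_J}{m}(s)\Big|^2\Big)^{1/2},\qquad \delta:=-\limsup_{\sigma\to\infty}\frac{\log\det(\bH\bH^*)(\sigma)}{2\sigma}.
\]
Finally, to $y\in L^2(0,\infty;\C^q)$ we attach the scalar signals $y_I$ defined by
\[
\hat y_I=\det[\,\bH_I\,|\,\hat y\,].
\]
They depend causally on $y$. When $q=1$ there is only one of them, namely $y$.

\begin{Definition}
We denote by $\cY^\sharp$ the space of all $y\in L^2(0,\infty;\C^q)$ such that
\begin{equation}\label{eq:sharp}
\|y\|_\sharp^2:=\int_\R\big\langle(\bH\bH^*)(i\tau)^{-1}\hat y(i\tau),\hat y(i\tau)\big\rangle\,d\tau<\infty,\qquad \hat y_I\in\theta\cH^2\ \text{ for all } I.
\end{equation}
\end{Definition}

\subsubsection{Main results}
\begin{Theorem}\label{theo:main}
Assume \eqref{eq:standing}. Then $\cY(0,\infty)$ is a dense subspace of $(\cY^\sharp,\|\cdot\|_\sharp)$, and the following are equivalent.
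\begin{enumerate}
\item $\cY(0,\infty)=\cY^\sharp$.
\item $\inf_{\C_0}\rho>0$.
\item There is a holomorphic $n:\C_0\to\C$ such that $\det(\bH\bH^*)\asymp|n|^2$ on $\C_0$.
\item There is $K\in\cH^\infty_{p,q}$ such that the square system $\bH K$ has the same outputs as $\bH$.
\item Some square system in $\cH^\infty_{q,q}$ has the same outputs as $\bH$.
\end{enumerate}
\end{Theorem}

Assertion 3 holds whenever one maximal minor dominates the others on $\C_0$ up to a constant, and in particular when $p=q$. When the assertions hold, formula \eqref{eq:input} below gives a tracking input whose norm is minimal up to a constant. Under hypotheses like those of \cite{davron}, the second condition in \eqref{eq:sharp} becomes a condition on supports.

\begin{Corollary}\label{coro:continuous}
Let $\bH\in\cH^\infty_{q,p}$ be continuous on $\C_0\cup i\R$ and of rank $q$ at every point of this set. The conditions
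\[
\|y\|_\sharp<\infty,\qquad \inf\supp y_I\ge\delta\ \text{ for all } I,
\]
characterize $\cY(0,\infty)$ in $L^2(0,\infty;\C^q)$ if and only if assertion 3 of Theorem \ref{theo:main} holds.
\end{Corollary}

The case $p=q=1$ is \eqref{eq:davron}. On a finite horizon longer than the delay, only the behavior of $\rho$ far to the right matters.

\begin{Theorem}\label{theo:finite}
Assume \eqref{eq:standing}. The following are equivalent.
\begin{enumerate}
\item $\cY(0,T)=\cY^\sharp|_{(0,T)}$ for all $0<T<\infty$.
\item $\cY(0,T)=\cY^\sharp|_{(0,T)}$ for some $\delta<T<\infty$.
\item $\inf_{\C_\beta}\rho>0$ for some $\beta\ge0$.
\end{enumerate}
If these assertions hold and $\delta=0$, then $y\in L^2(0,T;\C^q)$ belongs to $\cY(0,T)$ if and only if each $y_I$ coincides on $(0,T)$ with an output of the SISO system $m$.
\end{Theorem}

A still weaker bound on $\rho$ is enough if the signal is allowed to start slightly late.

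\begin{Proposition}\label{prop:wait}
Assume \eqref{eq:standing}. One has $y(\cdot-\epsilon)\in\cY(0,\infty)$ for all $y\in\cY^\sharp$ and all $\epsilon>0$ if and only if $\inf_{s\in\C_0}e^{\epsilon\opRe s}\rho(s)>0$ for all $\epsilon>0$.
\end{Proposition}

\subsection{Diffusive systems}
We turn to a class for which we can describe the outputs even when the above criteria fail. Fix $0<\alpha<1$ and $\gamma\in\R$, and put
\[
\psi:=(1-\alpha)\frac\pi2,\qquad S:=\{re^{i\omega}:r\ge0,\ |\omega|\le\psi\}.
\]
The sector $S$ consists of the numbers $a$ for which $e^{-as^\alpha}$ is bounded on $\C_0$. Consider
\begin{equation}\label{eq:class}
\bH=[\,h_1c_1\,|\cdots|\,h_pc_p\,]\,V,\qquad |h_j(s)|\asymp|1+s|^{-\gamma}\,|e^{-a_js^\alpha}|\quad\text{on }\C_0,
\end{equation}
where $h_j\in\cH^\infty$, $a_j\in S$, $c_j\in\C^q$, and $V$ is a constant invertible matrix. For $y\in L^2(0,\infty;\C^q)$ define
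\[
\mathcal By(w):=\int_0^\infty e^{w\sigma^\alpha}\sigma^{(\alpha-1)/2}(1+\sigma)^\gamma\,\hat y(\sigma)\,d\sigma,\qquad\opRe w<0.
\]
For an open set $\Omega\subset\C$, let $E^2(\Omega)$ be the space of holomorphic $F:\Omega\to\C$ such that $\int_\Gamma|F|^2|dw|$ is bounded uniformly over the segments $\Gamma\subset\Omega$.

\begin{Theorem}\label{theo:sectors}
Assume \eqref{eq:class}. A signal $y\in L^2(0,\infty;\C^q)$ belongs to $\cY(0,\infty)$ if and only if, for every row $\ell\in\mathcal M_{1,q}(\C)$, the function $\ell\,\mathcal By$ extends to an element of $E^2(\Omega_\ell)$, where
\[
\Omega_\ell:=\C\setminus\bigcup_{j\,:\,\ell c_j\ne0}(a_j+S).
\]
\end{Theorem}

In this class the comparison with $\cY^\sharp$ can be read from the exponents. Let $\mathcal J$ be the set of $J$ such that $(c_j)_{j\in J}$ is a basis of $\C^q$, and put $a_J=\sum_{j\in J}a_j$.

\begin{Proposition}\label{prop:dichotomy}
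Assume \eqref{eq:class} and $\mathcal J\neq\emptyset$. Then $\cY^\sharp$ is defined by the condition $\|y\|_\sharp<\infty$ alone, and every element of $\cY^\sharp$ vanishing near $t=0$ is an output. Moreover:
\begin{itemize}
\item If some $J_0\in\mathcal J$ satisfies $a_J\in a_{J_0}+S$ for all $J\in\mathcal J$, then $\cY(0,\infty)=\cY^\sharp$.
\item Otherwise $\cY(0,T)\ne\cY^\sharp|_{(0,T)}$ for every $0<T\le\infty$.
\end{itemize}
\end{Proposition}

We apply this to \eqref{eq:pde}. Let $(v_j)$ be a basis of eigenvectors of $D$, with eigenvalues $d_j\in\C_0$.

\begin{Theorem}\label{theo:pde}
The outputs of \eqref{eq:pde} are described by Theorem \ref{theo:sectors} with
\[
\alpha=\frac12,\qquad\gamma=-\frac12,\qquad a_j=\frac{L}{\sqrt{d_j}},\qquad c_j=Cv_j.
\]
In the particular case
\begin{equation}\label{eq:example}
L=1,\qquad D=\begin{pmatrix}\cos2\eta&-\sin2\eta\\ \sin2\eta&\cos2\eta\end{pmatrix},\qquad C=(1\ \ 0),\qquad 0<\eta<\frac\pi4,
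\end{equation}
the signals $y^b(t)=b(4\pi t^3)^{-1/2}e^{-b^2/(4t)}$, $b>0$, satisfy
\[
y^b\in\cY^\sharp\iff b>\cos\eta-\sin\eta,\qquad y^b\in\cY(0,\infty)\iff b>\cos\eta+\sin\eta.
\]
\end{Theorem}

\begin{Remark}
\begin{itemize}
\item System \eqref{eq:example} is the real form of $z_t=e^{2i\eta}z_{xx}$. Its transfer function is bounded, continuous and nowhere zero on $\C_0\cup i\R$. Hence the direct analogue of \eqref{eq:davron} is already false for two inputs and one output.
\item Add to \eqref{eq:example} a third, decoupled equation with diffusivity $1/\cos^2\eta$, and take $C=(1\ \ 0\ \ 1)$. Then $|h_3|^2\asymp|h_1h_2|$, so $\bH\bH^*$ is unchanged on $\C_0$ up to constants. Yet the third input produces $y^b$ for every $b>\cos\eta$. In general, therefore, no condition involving only the size of $\bH\bH^*$ can describe the outputs.
\item We do not give an explicit description of the outputs of an arbitrary system that fails the criteria of Theorems \ref{theo:main} and \ref{theo:finite}.
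\end{itemize}
\end{Remark}

\section{MIMO systems}
Throughout this section \eqref{eq:standing} is in force.

\subsection{Literature}
Davron and Lissy \cite{davron_lissy} characterized the outputs of the one-dimensional heat equation on finite and infinite horizons. Their Theorem 7 turns Fourier integrals with Gevrey weights into sums of norms of derivatives. Davron \cite{davron} extended the infinite horizon argument to obtain \eqref{eq:davron}. The MIMO systems considered in \cite{davron} are finite dimensional.

The closest tracking result with several inputs that we know of is due to Liu and Wu \cite[Lemmas 3.5 and 3.6]{liu_wu}, in their study of Grushin equations. For each Fourier mode they treat one output and a Hilbert space of inputs, using a holomorphic right inverse of order less than one whose norm is comparable to $1/\|\bH(s)\|$. This is a sufficient condition. Theorem \ref{theo:main} is restricted to finitely many inputs, but it allows several outputs and arbitrary zeros, and its condition is also necessary.

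The tools of this section are classical. For $p=q$ the equality $\cY(0,\infty)=\cY^\sharp$ follows at once from Cramer's rule and Smirnov's theorem, so the substance of Theorem \ref{theo:main} lies in the case $p>q$. The construction of a one-sided inverse from a corona condition on minors goes back to Fuhrmann \cite{fuhrmann}; see \cite{holloway_trent} for the matrix form of Wolff's theorem. The gap between coprimeness of minors and the corona condition is familiar in stabilization theory \cite{smith}.

\subsection{Some preliminary facts}
We use the following results. For the first two see \cite[Chapter II]{garnett} and \cite[Chapters 5 and 6]{rosenblum}.

\begin{itemize}
\item \textit{Smirnov's theorem.} Let $k\in\{2,\infty\}$. The quotient of a function of $\cH^2$ or $\cH^\infty$ by a bounded outer function lies in $\cH^k$ as soon as its boundary value lies in $L^k$.
\item \textit{Delays.} For $f$ in $\cH^2$ or $\cH^\infty$, let $\delta(f)$ be the largest $d$ such that $e^{-ds}$ divides $f$, with $\delta(0)=\infty$. Then
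\[
\delta(f)=-\limsup_{\sigma\to\infty}\frac{\log|f(\sigma)|}\sigma,\qquad\delta(fg)=\delta(f)+\delta(g)\quad(g\in\cH^\infty),\qquad\delta(\hat y)=\inf\supp y.
\]
In particular $\delta=\min_J\delta(\Delta_J)=\delta(m)$, and delays are unchanged when $\C_0$ is replaced by a smaller half-plane $\C_\beta$.
\item \textit{The theorems of Carleson and Wolff} \cite[\S VIII.2]{garnett}. If $g,f_1,\dots,f_N\in\cH^\infty$ and $|g|\lesssim\sum|f_j|$ on $\C_0$, then $g^3=\sum b_jf_j$ for some $b_j\in\cH^\infty$. The case $g=1$ is the corona theorem.
\item \textit{Inner-outer factorization} \cite[\S V.4]{nagy}. A matrix $A\in\cH^\infty_{k,l}$ of generic rank $r$ can be written $A=\Theta A_o$, where $\Theta\in\cH^\infty_{k,r}$ is isometric a.e. on $i\R$, $A_o\in\cH^\infty_{r,l}$, and $A_o\cH^2_l$ is dense in $\cH^2_r$.
\end{itemize}

\begin{Lemma}\label{lem:kernel}
Let $A\in\cH^\infty_{q,k}$ and $B\in\cH^\infty_{q,l}$ satisfy $B\cH^2_l\subset A\cH^2_k$. Then there is $\kappa>0$ such that $B(s)B(s)^*\le\kappa A(s)A(s)^*$ for all $s\in\C_0$.
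\end{Lemma}
\begin{proof}
By Douglas' lemma \cite{douglas}, the inclusion of ranges implies that the multiplication operators satisfy $\|M_B^*f\|^2\le\kappa\|M_A^*f\|^2$ for all $f\in\cH^2_q$. Take $f=k_s\xi$, where $k_s$ is the reproducing kernel at $s$ and $\xi\in\C^q$, and use $M_A^*(k_s\xi)=k_sA(s)^*\xi$.
\end{proof}

\begin{Lemma}\label{lem:factor}
One can write $\bH=G\Phi$ with $G\in\cH^\infty_{q,q}$ and $\Phi\in\cH^\infty_{q,p}$, in such a way that $\det G=m$, $\Phi\Phi^*=\mathrm{Id}$ a.e. on $i\R$, and $\Phi\cH^2_p$ is dense in $\cH^2_q$.
\end{Lemma}
\begin{proof}
Take the inner-outer factorization of the transpose, $\bH^{\mathsf T}=\Theta_1A_1$, and then that of $\Theta_1^{\mathsf T}=\Theta_2\Phi$. Put $G=A_1^{\mathsf T}\Theta_2$. Then $\bH=G\Phi$ and $\Phi\cH^2_p$ is dense. On $i\R$ the matrix $\Theta_1^{\mathsf T}$ is a co-isometry and $\Theta_2$ is unitary. Hence $\Phi\Phi^*=\mathrm{Id}$ and $|\det G|=|m|$ there.

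Let $\vartheta$ be an inner function dividing every $\det\Phi_J$. Since $(1+s)^{-1}\cH^\infty$ is dense in $\cH^2$, there are $U_k\in\cH^\infty_{p,q}$ such that the entries of $(\Phi U_k-\mathrm{Id})/(1+s)$ tend to $0$ in $\cH^2$. By the Cauchy--Binet formula, $g_k=\det(\Phi U_k)/\vartheta$ belongs to $\cH^\infty$. Subharmonicity and the inequality $|\det M|^{2/q}\le q^{-1}\operatorname{tr}(M^*M)$ give
\[
|g_k(1)|^{2/q}\le\int_\R\frac1q\operatorname{tr}\big((\Phi U_k)^*\Phi U_k\big)(i\tau)\,\frac{d\tau}{\pi(1+\tau^2)}\longrightarrow1.
\]
As $\vartheta(1)g_k(1)\to1$, we get $|\vartheta(1)|\ge1$, so $\vartheta$ is constant. From $\Delta_J=\det G\,\det\Phi_J$ it follows that $\det G$ has inner factor $\theta$. Thus $\det G=m$ up to a unimodular constant, which we move from a column of $G$ to the corresponding row of $\Phi$.
\end{proof}

We fix this factorization and put $\phi_J:=\det\Phi_J=\Delta_J/m$. These functions have no common inner factor. They satisfy $\sum_J|\phi_J|^2=1$ a.e. on $i\R$, and $\rho^2=\sum_J|\phi_J|^2=\det(\Phi\Phi^*)$ on $\C_0$.

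\begin{Lemma}\label{lem:division}
Let $k\in\{2,\infty\}$ and let $f$ be meromorphic on $\C_0$. If $\phi_Jf\in\cH^k$ for all $J$, then $f\in\cH^k$.
\end{Lemma}
\begin{proof}
We may assume $f\not\equiv0$. Since some $\phi_J$ is not identically zero, $f$ is a quotient of outer functions multiplied by $\vartheta_1/\vartheta_2$, with $\vartheta_1,\vartheta_2$ coprime inner functions. The hypothesis forces $\vartheta_2$ to divide every $\phi_J$, so $\vartheta_2$ is constant. On $i\R$ we have $|f|^2=\sum_J|\phi_Jf|^2$, and Smirnov's theorem applies.
\end{proof}

\begin{Lemma}\label{lem:sharp}
The Laplace transform maps $\cY^\sharp$ onto $G\cH^2_q$. If $\hat y=Gv$, then $\|y\|_\sharp=\|v\|_{L^2(i\R)}$.
\end{Lemma}
\begin{proof}
Let $y\in L^2(0,\infty;\C^q)$ and consider the meromorphic function $v=G^{-1}\hat y$. Since $\bH\bH^*=GG^*$ on $i\R$ and $\bH_I=G\Phi_I$, we have
\begin{equation}\label{eq:cramer}
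\|y\|_\sharp=\|v\|_{L^2(i\R)},\qquad\hat y_I=m\det[\,\Phi_I\,|\,v\,].
\end{equation}
Thus $v\in\cH^2_q$ implies $y\in\cY^\sharp$.

Conversely let $y\in\cY^\sharp$. Then $\det[\Phi_I|v]$ is the quotient of $\hat y_I/\theta\in\cH^2$ by the outer function $m/\theta$. Its boundary value is square integrable, so it belongs to $\cH^2$. Up to sign, the entries of $\adj(\Phi_J)v$ are determinants of this form. Therefore $\phi_Jv=\Phi_J\adj(\Phi_J)v\in\cH^2_q$ for all $J$, and $v\in\cH^2_q$ by Lemma \ref{lem:division}.
\end{proof}

\subsection{Proof of the main results}
Let $E_J\in\mathcal M_{p,q}(\C)$ be the matrix that selects the columns indexed by $J$, so that $\Phi E_J=\Phi_J$. For any scalar functions $b_J$,
\begin{equation}\label{eq:K}
K:=\sum_Jb_JE_J\adj(\Phi_J)\qquad\text{satisfies}\qquad\bH K=\Big(\sum_Jb_J\phi_J\Big)G.
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The Laplace transform maps $\cY(0,\infty)$ onto $G\Phi\cH^2_p$. By Lemmas \ref{lem:factor} and \ref{lem:sharp}, $\cY(0,\infty)$ is a dense subspace of $\cY^\sharp$.

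Assume 2. The corona theorem gives $b_J\in\cH^\infty$ with $\sum_Jb_J\phi_J=1$. Then $\bH K=G$ by \eqref{eq:K}, so
\[
G\cH^2_q=\bH K\cH^2_q\subset\bH\cH^2_p\subset G\cH^2_q.
\]
This proves 1 and 4. Each of 1 and 4 implies 5, the former by Lemma \ref{lem:sharp}.

Assume 5, say $\bH\cH^2_p=G_1\cH^2_q$ with $G_1\in\cH^\infty_{q,q}$. Lemma \ref{lem:kernel}, used in both directions, gives $\kappa^{-1}G_1G_1^*\le\bH\bH^*\le\kappa G_1G_1^*$ on $\C_0$. Taking determinants we obtain 3, with $n=\det G_1$.

Assume 3. The functions $\phi_J\,m/n=\Delta_J/n$ are bounded, so $m/n\in\cH^\infty$ by Lemma \ref{lem:division}. Hence $|m|^2\lesssim|n|^2\lesssim\det(\bH\bH^*)$, which is 2.
\end{proof}

When these assertions hold, a signal $y\in\cY^\sharp$ is produced by the input
\begin{equation}\label{eq:input}
\hat u=KG^{-1}\hat y=\frac1m\sum_Jb_JE_J\adj(\bH_J)\,\hat y,
\end{equation}
which satisfies $\|u\|_{L^2}\lesssim\|y\|_\sharp$. On the other hand, every input producing $y$ satisfies $\|y\|_\sharp=\|\Phi\hat u\|_{L^2(i\R)}\le\sqrt{2\pi}\|u\|_{L^2}$.

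\begin{proof}[Proof of Corollary \ref{coro:continuous}]
It suffices to show that $\theta=e^{-\delta s}$ up to a constant. The minors have no common zero in $\C_0$, so $\theta$ has no Blaschke factor. If the singular measure of $\theta$ charged $i\R$, then $\theta$ would have nontangential limit $0$ at some point $i\tau_0$. Since $|\Delta_J|\le\|\Delta_J\|_\infty|\theta|$, all the minors would vanish at $i\tau_0$, which is excluded. Only the exponential factor remains, and its exponent is $\delta(m)=\delta$.
\end{proof}

For $p=q=1$ this shows that $e^{\delta s}\bH(s)$ is outer. By the Poisson formula $\sigma^{-1}\log|\bH(\sigma)|$ then converges, so $\delta$ is the delay appearing in \eqref{eq:davron}.

\begin{proof}[Proof of Theorem \ref{theo:finite}]
Clearly 1 implies 2. Assume 2 and let $v\in\cH^2_q$. By Lemma \ref{lem:sharp} there is $\hat u\in\cH^2_p$ with $G(v-\Phi\hat u)\in e^{-Ts}\cH^2_q$. Multiplying by $\adj G$, we see that every entry of $m(v-\Phi\hat u)$ has delay at least $T$. Hence $v-\Phi\hat u\in e^{-(T-\delta)s}\cH^2_q$. In other words, $[\,\Phi\,|\,e^{-(T-\delta)s}\mathrm{Id}\,]$ maps $\cH^2_{p+q}$ onto $\cH^2_q$. Lemma \ref{lem:kernel} yields
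\[
\Phi(s)\Phi(s)^*\ge\big(\kappa^{-1}-e^{-2(T-\delta)\opRe s}\big)\mathrm{Id},\qquad s\in\C_0,
\]
and 3 follows from $\rho^2=\det(\Phi\Phi^*)$.

Assume 3. The corona theorem on $\C_\beta$ gives bounded holomorphic $b_J$ on $\C_\beta$ with $\sum_Jb_J\phi_J=1$. Let $y\in\cY^\sharp$ and write $\hat y=Gv$. Then $Kv$ is the Laplace transform of some $u$ with $e^{-\beta t}u\in L^2(0,\infty;\C^p)$, and $\bH\hat u=\hat y$ on $\C_\beta$. By causality the input $u1_{(0,T)}$ produces $y$ on $(0,T)$. The opposite inclusion always holds, so 1 is proved.

For the last statement extend $y$ by zero. If $y$ is produced on $(0,T)$ by $u$, then by causality and \eqref{eq:cramer} the signal $y_I$ agrees on $(0,T)$ with the signal whose transform is $m\det[\Phi_I|\Phi\hat u]\in m\cH^2$. Conversely, suppose that $\hat y_I\in m\cH^2+e^{-Ts}\cH^2$ for all $I$. Then there are $v_J,r_J\in\cH^2_q$ with
\[
\adj(\bH_J)\hat y=mv_J+e^{-Ts}r_J.
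\]
Multiply by $b_J\bH_J$, sum over $J$, and use $\sum_Jb_J\Delta_J=m$. With $\hat u=\sum_Jb_JE_Jv_J$ we get
\[
m(\hat y-\bH\hat u)=e^{-Ts}\sum_Jb_J\bH_Jr_J\quad\text{on }\C_\beta.
\]
Since $\delta(m)=0$, the entries of $\hat y-\bH\hat u$ have delay at least $T$. Thus $u1_{(0,T)}$ produces $y$ on $(0,T)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wait}]
Suppose that $e^{-\epsilon s}G\cH^2_q\subset G\Phi\cH^2_p$ for all $\epsilon>0$. Cancelling $G$ and applying Lemma \ref{lem:kernel} gives $\rho(s)\gtrsim e^{-q\epsilon\opRe s}$, and $\epsilon$ is arbitrary. Conversely, if $|e^{-\epsilon s/3}|\lesssim\rho(s)$, then Wolff's theorem gives $b_J\in\cH^\infty$ with $\sum_Jb_J\phi_J=e^{-\epsilon s}$. By \eqref{eq:K}, $e^{-\epsilon s}Gv=\bH Kv$ for all $v\in\cH^2_q$.
\end{proof}

\section{Diffusive systems}
This section proves Theorem \ref{theo:sectors} and its consequences. For $a\in S$ put
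\[
X(a):=e^{-as^\alpha}\cH^2\subset\cH^2.
\]
The function $e^{-as^\alpha}$ is outer, since it is continuous and zero-free on $\C_0\cup i\R$ and has delay $0$. Under \eqref{eq:class} we have $h_j\cH^2=(1+s)^{-\gamma}X(a_j)$, so
\begin{equation}\label{eq:sum}
y\in\cY(0,\infty)\iff(1+s)^\gamma\hat y\in c_1X(a_1)+\dots+c_pX(a_p).
\end{equation}
We begin by describing sums of the scalar spaces $X(a)$.

\subsection{A Paley--Wiener Theorem for unions of sectors}
Paley--Wiener theory in a single sector is due to Dzhrbashyan and Avetisyan \cite{dzhrbashyan}. To pass to a union of sectors we split a Cauchy integral along the sides of a polygon. This device was used for the reachable space of the heat equation in \cite{hkt}. We rely on the following theorem of Dzhrbashyan.

\begin{Theorem}[see {\cite[Theorem 1]{sedletskii}}]\label{theo:rays}
A holomorphic function $f$ on $\C_0$ belongs to $\cH^2$ if and only if $\sup_{|\omega|<\pi/2}\int_0^\infty|f(re^{i\omega})|^2dr<\infty$. This supremum is comparable to $\|f\|_{\cH^2}^2$.
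\end{Theorem}

We use it in two ways. First, a segment in a half-plane is either parallel to the boundary or contained in a ray issued from a boundary point. Hence the $L^2$ norm of a Hardy function on any such segment is at most a fixed multiple of its Hardy norm. Second, for $f$ holomorphic on $\C_0$ put
\[
f^\flat(\lambda):=\lambda^{\frac{1-\alpha}{2\alpha}}f(\lambda^{1/\alpha}),\qquad\lambda\in\Sigma:=\{|\arg\lambda|<\alpha\pi/2\}.
\]
By a change of variable, $f\in\cH^2$ if and only if the $L^2$ norms of $f^\flat$ on the rays of $\Sigma$ issued from $0$ are bounded.

For $f\in(1+s)^\gamma\cH^2$ or $f\in\cH^2$, we set
\[
\mathcal Tf(w):=\int_0^\infty e^{w\lambda}f^\flat(\lambda)\,d\lambda,\qquad\opRe w<0.
\]
The integral converges, because $f^\flat(\lambda)$ is $O(\lambda^{-1/2})$ at $0$ and grows at most polynomially at infinity.

\begin{Lemma}\label{lem:pw}
Let $A\subset S$ be finite, let $\Omega=\C\setminus\bigcup_{a\in A}(a+S)$, and let $f\in(1+s)^\gamma\cH^2$. Then $f\in\sum_{a\in A}X(a)$ if and only if $\mathcal Tf$ extends to an element of $E^2(\Omega)$. An empty sum means $\{0\}$.
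\end{Lemma}
\begin{proof}
We start with the direct implication. Let $g\in\cH^2$ and $|\omega|<\alpha\pi/2$. By the classical Paley--Wiener theorem, the function
\[
F_\omega(w):=\int_0^{\infty e^{i\omega}}e^{w\lambda}g^\flat(\lambda)\,d\lambda
\]
belongs to the Hardy space of the half-plane $P_\omega=\{\opRe(we^{i\omega})<0\}$, with a norm bounded independently of $\omega$. The bound $|g(s)|\lesssim(\opRe s)^{-1/2}$ gives $|g^\flat(\lambda)|\lesssim|\lambda|^{-1/2}$ on every smaller sector of $\Sigma$. By Cauchy's theorem the $F_\omega$ therefore agree on overlaps, and they extend $F_0=\mathcal Tg$ to $\bigcup_\omega P_\omega=\C\setminus S$.

A compact segment disjoint from the closed convex cone $S$ is strictly separated from it. It thus lies in some $P_\omega$ with $|\omega|\le\alpha\pi/2$, and by compactness we may take $|\omega|<\alpha\pi/2$. Hence $\mathcal Tg\in E^2(\C\setminus S)$. For $a\in A$ we have $\mathcal T(e^{-as^\alpha}g)(w)=\mathcal Tg(w-a)$. This function belongs to $E^2(\C\setminus(a+S))$, and so to $E^2(\Omega)$. The direct implication follows by linearity.

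For the converse let $F\in E^2(\Omega)$ extend $\mathcal Tf$. If $A$ is empty, then $F$ is entire and the area integral of $|F|^2$ over a disc of radius $R$ is $O(R)$. The mean value inequality gives $F=0$, so $f=0$. Assume now that $A\ne\emptyset$. Then
\[
\Omega=\Big\{w:\opRe w<\min_{a\in A}\big(\opRe a+|\opIm(w-a)|\cot\psi\big)\Big\}.
\]
Its boundary consists of finitely many segments and two half-lines, each contained in a ray $a+e^{\pm i\psi}[0,\infty)$ with $a\in A$.

For $\epsilon>0$ the function $F(\cdot-\epsilon)$ is holomorphic near $\overline\Omega$, and its norm in $L^2(\partial\Omega)$ is bounded independently of $\epsilon$. Apply Cauchy's formula to it on the intersection of $\Omega$ with the square $(-R,R)^2$. For large $R$, the part of the contour lying on the square consists of at most five segments. By the Cauchy--Schwarz inequality it contributes $O(R^{-1/2})$. Letting $R\to\infty$, and then taking a weak limit $g\in L^2(\partial\Omega)$ of $F(\cdot-\epsilon)$ along a sequence $\epsilon\to0$, we obtain
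\[
F(w)=\frac1{2\pi i}\int_{\partial\Omega}\frac{g(\zeta)}{\zeta-w}\,d\zeta,\qquad w\in\Omega.
\]
Split this integral along the sides of $\partial\Omega$. We get finitely many $\zeta_k\in A$, $\psi_k\in\{\psi,-\psi\}$ and $g_k\in L^2(0,\infty)$ such that, for $\opRe w<0$,
\[
\mathcal Tf(w)=\sum_k\int_0^\infty\frac{g_k(r)\,dr}{\zeta_k+re^{i\psi_k}-w}=\int_0^\infty e^{w\lambda}\sum_ke^{-\zeta_k\lambda}\,\hat g_k(e^{i\psi_k}\lambda)\,d\lambda.
\]
Fubini's theorem applies here because $\int_0^\infty|g_k(r)|(r\cos\psi-\opRe w)^{-1}dr<\infty$.

Since $e^{\pm i\psi}\Sigma\subset\C_0$, Theorem \ref{theo:rays} shows that $\hat g_k(e^{i\psi_k}\lambda)$ has bounded $L^2$ norms on the rays of $\Sigma$. It is therefore equal to $f_k^\flat(\lambda)$ for some $f_k\in\cH^2$. By uniqueness of the Laplace transform, $f=\sum_ke^{-\zeta_ks^\alpha}f_k$ on $(0,\infty)$, and hence on $\C_0$.
\end{proof}

\subsection{Proof of the Theorem}
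To treat several outputs we show that the spaces $X(a_j)$ can be split simultaneously. The linear algebra involved is the classical fact that two chains of subspaces generate a distributive lattice \cite{birkhoff}.

\begin{Lemma}\label{lem:split}
There is a finite algebraic direct sum decomposition $\cH^2=\bigoplus_\nu N_\nu$ such that each $X(a_j)$ is the sum of some of the $N_\nu$.
\end{Lemma}
\begin{proof}
Every $a\in S$ is uniquely of the form $xe^{i\psi}+x'e^{-i\psi}$ with $x,x'\ge0$. We claim that
\begin{equation}\label{eq:intersection}
X(a)=X(xe^{i\psi})\cap X(x'e^{-i\psi}).
\end{equation}
The inclusion $\subset$ is clear. For the other one, note that $e^{i\psi}s^\alpha$ is purely imaginary on the upper half of $i\R$, and $e^{-i\psi}s^\alpha$ on the lower half. If $f$ lies in the right side of \eqref{eq:intersection}, then $e^{as^\alpha}f$ is therefore square integrable on both halves. It belongs to $\cH^2$ by Smirnov's theorem.

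The spaces $X(xe^{\pm i\psi})$ decrease as $x$ increases. By \eqref{eq:intersection} there are two chains
\[
\cH^2=A_0\supset\dots\supset A_{p+1}=\{0\},\qquad\cH^2=B_0\supset\dots\supset B_{p+1}=\{0\},
\]
such that each $X(a_j)$ is some $A_k\cap B_l$. For $0\le k,l\le p$ let $N_{kl}$ be an algebraic complement of
\[
M_{kl}:=(A_{k+1}\cap B_l)+(A_k\cap B_{l+1})
\]
in $A_k\cap B_l$. Descending induction gives $A_k\cap B_l=\sum_{k'\ge k,\,l'\ge l}N_{k'l'}$.

It remains to see that the sum is direct. Suppose that $\sum f_{kl}=0$ with $f_{kl}\in N_{kl}$ not all zero, and let $(k,l)$ be the lexicographically first index with $f_{kl}\ne0$. The element $f'=\sum_{l'\ge l}f_{kl'}$ lies in $B_l$. It also lies in $A_{k+1}$, being the opposite of the sum of the terms whose first index exceeds $k$. Since $f'-f_{kl}\in A_k\cap B_{l+1}$, we get $f_{kl}\in M_{kl}\cap N_{kl}=\{0\}$, a contradiction.
\end{proof}

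\begin{proof}[Proof of Theorem \ref{theo:sectors}]
Put $f=(1+s)^\gamma\hat y$, so that $\mathcal T(\ell f)=\alpha\,\ell\,\mathcal By$. By Lemma \ref{lem:pw}, the condition of the Theorem is equivalent to
\begin{equation}\label{eq:rows}
\ell f\in\sum_{j\,:\,\ell c_j\ne0}X(a_j)\qquad\text{for every row }\ell.
\end{equation}
This is necessary for $y\in\cY(0,\infty)$ by \eqref{eq:sum}.

Conversely assume \eqref{eq:rows}. Then $f\in\cH^2_q$, so $f=\sum_\nu f_\nu$ with all entries of $f_\nu$ in $N_\nu$. Fix $\nu$, and let $W_\nu$ be the span of those $c_j$ for which $N_\nu$ is a summand of $X(a_j)$. Let $\ell$ vanish on $W_\nu$. Then $N_\nu$ is not a summand of any $X(a_j)$ with $\ell c_j\ne0$, so \eqref{eq:rows} gives $\ell f_\nu=0$. Thus $f_\nu$ takes its values in $W_\nu$. Choose a basis of $W_\nu$ among the $c_j$ that define it. The coordinates of $f_\nu$ in this basis are linear combinations of its entries, so they lie in $N_\nu$. Hence $f_\nu\in\sum_jc_jX(a_j)$. Summing over $\nu$ and using \eqref{eq:sum} ends the proof.
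\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dichotomy}]
The matrix $V$ changes neither $\cY(0,\infty)$ nor $\theta$, and it changes $\bH\bH^*$ only up to constants. We may thus take $V=\mathrm{Id}$. The nonzero minors are then constant multiples of the outer functions $\prod_{j\in J}h_j$, $J\in\mathcal J$. So \eqref{eq:standing} holds, $\theta=1$ and $\delta=0$.

Write $a_J=x_Je^{i\psi}+x'_Je^{-i\psi}$ and put
\[
a_*:=\Big(\min_{J\in\mathcal J}x_J\Big)e^{i\psi}+\Big(\min_{J\in\mathcal J}x'_J\Big)e^{-i\psi}.
\]
On each half of $i\R$ only one of the two coordinates affects $|e^{-a_Js^\alpha}|$. Hence $\max_{J\in\mathcal J}|e^{-a_Js^\alpha}|=|e^{-a_*s^\alpha}|$ on $i\R$. The outer functions $m$ and $(1+s)^{-q\gamma}e^{-a_*s^\alpha}$ thus have comparable moduli on $i\R$, and therefore on $\C_0$. It follows that
\begin{equation}\label{eq:rho}
\rho(s)\asymp\max_{J\in\mathcal J}\big|e^{-(a_J-a_*)s^\alpha}\big|,\qquad s\in\C_0.
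\end{equation}
A set $J_0$ as in the statement exists exactly when $a_*$ is one of the $a_J$, $J\in\mathcal J$. In that case $\rho\asymp1$ and Theorem \ref{theo:main} applies. Otherwise every $a_J-a_*\in S\setminus\{0\}$ has positive real part, so $\rho(\sigma)\to0$ as $\sigma\to\infty$. Theorems \ref{theo:main} and \ref{theo:finite} then give the second alternative.

Finally let $s=re^{i\omega}$ with $0\le\omega<\pi/2$. We have
\[
\opRe(e^{i\psi}s^\alpha)=r^\alpha\sin\big(\alpha(\pi/2-\omega)\big)\le r^\alpha\cos\omega\le(\opRe s)^\alpha.
\]
Choosing $J$ with $x'_J$ minimal in \eqref{eq:rho} gives $\rho(s)\gtrsim e^{-\kappa(\opRe s)^\alpha}$ for some $\kappa>0$. The lower quadrant is symmetric, so Proposition \ref{prop:wait} applies. If $y\in\cY^\sharp$ vanishes on $(0,\epsilon)$, then $y(\cdot+\epsilon)\in\cY^\sharp$ because $\|\cdot\|_\sharp$ is translation invariant. Hence $y$ is an output.
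\end{proof}

\subsection{An application}
We prove Theorem \ref{theo:pde}. Let $P=[v_1|\cdots|v_p]$ and $a_j=L/\sqrt{d_j}$, so that $|\arg a_j|<\pi/4$. The components of $P^{-1}z$ solve uncoupled equations with diffusivities $d_j$. For $u\in C_c^\infty((0,\infty);\C^p)$ they are smooth, and their sine series show that they decay exponentially as $t\to\infty$. Taking the Laplace transform in time gives
\[
\hat z(s,x)=P\operatorname{diag}\left(\frac{\sinh\big((1-x/L)a_j\sqrt s\big)}{\sinh(a_j\sqrt s)}\right)P^{-1}\hat u(s).
\]
Hence \eqref{eq:io} holds with
\[
\bH=[\,h_1Cv_1\,|\cdots|\,h_pCv_p\,]\,P^{-1},\qquad h_j(s)=-\frac1L\,\frac{a_j\sqrt s}{\sinh(a_j\sqrt s)}.
\]
For $s\in\C_0\cup i\R$ the number $\zeta=a_j\sqrt s$ stays in a closed sector around $(0,\infty)$ of half-angle less than $\pi/2$. On such a sector $\zeta/\sinh\zeta$ is continuous and zero-free, with modulus comparable to $(1+|\zeta|)e^{-\opRe\zeta}$. Thus $h_j\in\cH^\infty$ and
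\[
|h_j(s)|\asymp|1+s|^{1/2}|e^{-a_j\sqrt s}|.
\]
The input-output map therefore extends by density to $L^2(0,\infty;\C^p)$, and \eqref{eq:class} holds with the stated parameters.

In the case \eqref{eq:example} the eigenvectors are $(1,\pm i)^{\mathsf T}$. So $c_1=c_2=1$, $a_1=e^{i\eta}$, $a_2=e^{-i\eta}$, and $\psi=\pi/4$. The Laplace transform of $y^b$ is $e^{-b\sqrt s}$. Since $\sqrt2\cos(\eta+\pi/4)=\cos\eta-\sin\eta$, we find
\[
\|y^b\|_\sharp^2\asymp\int_\R\frac{\exp\big((\cos\eta-\sin\eta-b)\sqrt{2|\tau|}\,\big)}{1+|\tau|}\,d\tau,
\]
which is finite exactly when $b>\cos\eta-\sin\eta$.

If $b>\cos\eta+\sin\eta$, then $b-a_1$ lies in the interior of $S$. Hence $e^{-b\sqrt s}/h_1\in\cH^2$ and $y^b$ is an output. If $b\le\cos\eta+\sin\eta$, then the half-line $(-\infty,b)$ is contained in $\Omega=\C\setminus\big((a_1+S)\cup(a_2+S)\big)$. By analytic continuation, any holomorphic extension of $\mathcal By^b$ to $\Omega$ is given on this half-line by
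\[
2\int_0^\infty e^{-(b-w)\lambda}\frac{\lambda^{1/2}}{(1+\lambda^2)^{1/2}}\,d\lambda\asymp(b-w)^{-1/2},\qquad w\to b^-.
\]
This is not square integrable near $b$, so $y^b$ is not an output, by Theorem \ref{theo:sectors}. \qed

\end{document}
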